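# A short invariant-ball proof of the corrected convergence theorem for a two-step inertial viscosity algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sae-jia and Suantai stated a strong convergence theorem for a two-step inertial viscosity algorithm in Hilbert spaces. We show that the statement is false as printed, and we give a short, self-contained proof of a corrected version. The proof rests on one fact: every ball centered at the solution is eventually invariant under the non-inertial steps. It needs no boundedness estimate for the iterates and no division into monotone and non-monotone cases. We make two corrections. The second inertial coefficient is truncated by the difference that it multiplies, and the condition $\eta_n\to0$ on the inertial tolerances is strengthened to a condition on their partial sums. With that truncation and the other original hypotheses, the new condition is necessary and sufficient for convergence to the solution for all admissible data. Under the same condition, the algorithm as printed also converges if the lower bounds $\rho_n$ for its second inertial coefficient satisfy $\inf_n\rho_n>-1$.

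**Keywords:** two-step inertial algorithm; viscosity approximation; invariant ball; NST-condition; convex bilevel optimization

**Mathematics Subject Classification:** 47H10, 65K10, 90C25

## 1. Introduction

A convex bilevel optimization problem asks for a solution of
$$\min_{x\in\Lambda}\phi(x),\qquad \Lambda=\arg\min(\varphi+\psi),\tag{1.1}$$
where $\phi$ is strongly convex and $\varphi,\psi$ are convex. Under the usual smoothness assumptions, $\Lambda$ is the fixed point set $\mathfrak F(T)$ of a nonexpansive mapping $T$, and a gradient step for $\phi$ is a contraction $f$. Problem (1.1) then amounts to finding the point $u$ with $u=P_{\mathfrak F(T)}f(u)$.

We first recall some iterations for this problem. In 1967, Halpern [1] studied
$$u_{n+1}=\iota_nu_0+(1-\iota_n)Tu_n,$$
and in 2000, Moudafi [2] replaced the anchor $u_0$ by $f(u_n)$. Sabach and Shtern [3] applied this viscosity method to (1.1). Later, Shehu et al. [4] added an inertial term, truncated so that its norm is of smaller order than the viscosity weight.

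In 2024, Sae-jia and Suantai [5] proposed the two-step inertial scheme
$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\zeta_n(u_{n-1}-u_{n-2}),\\ w_n=\iota_nf(v_n)+(1-\iota_n)T_nv_n,\\ u_{n+1}=(1-\lambda_n-\delta_n)v_n+\lambda_nT_nw_n+\delta_nT_nv_n,\end{cases}\tag{1.2}$$
where $\theta_n$ and $\zeta_n$ are truncated by means of a tolerance $\eta_n$. Their main result [5, Theorem 3.1] asserts that $u_n\to u$, with $\eta_n\to0$ as the only condition on the tolerance.

**That assertion is false as printed**, for two independent reasons.

- The proof treats $\xi=\sup_n(1-(1-\tau)\lambda_n\iota_n)/\iota_n$ as finite, although $\iota_n\to0$. Example 3.4 shows that even $\eta_n\le\iota_n$ does not give the conclusion.
- The proof uses $|\zeta_n|\|u_{n-1}-u_{n-2}\|/\lambda_n\to0$, but the printed rule for $\zeta_n$ divides by $\|u_n-u_{n-1}\|$. Example 3.5 shows that this rule can fail however small $\eta_n$ is.

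We therefore amend the denominator and replace $\eta_n\to0$ by condition (E) of Section 2. This condition holds, for instance, if $\eta_n/\iota_n\to0$ or $\sum\eta_n<\infty$. All other hypotheses and the conclusion are unchanged (Theorem 3.2). For the amended algorithm, no weaker condition on $\{\eta_n\}$ suffices (Proposition 3.6). Under (E), we also prove convergence for the printed denominator when $\inf_n\rho_n>-1$, where $\rho_n$ is the prescribed lower bound for $\zeta_n$ (Theorem 3.3).

Next, we compare the proof with earlier ones. The argument in [5] bounds the iterates, derives recursions for $\|u_n-u\|^2$, and treats two cases with the lemmas of Xu [6] and Maingé [7]. Shorter proofs for related algorithms move the case analysis into a lemma on real sequences, such as those of Saejung and Yotkaew [8] and He and Yang [9]; see Tan et al. [10] for an inertial example. The closest non-inertial result known to us is that of Aoyama and Toyoda [11], who work in Banach spaces and use a form of Maingé's lemma. More recently, Barros et al. [12] treated Halpern's method in $\mathbb R^n$ with a lemma on upcrossings.

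These proofs analyze subsequences of the orbit. We instead prove a property of the mappings. The step $v_n\mapsto u_{n+1}$ is a contraction, and for large $n$ it maps any given ball about $u$ into itself. It therefore contracts the distance to that ball, and a single linear recursion finishes the proof.

We are not aware of an earlier proof along these lines, but its ingredients have precedents. The estimates in Lemma 3.1 are of the kind used in the non-monotone case of [5, 7]. Padding a subsequence with a fixed point appears in [11, Lemma 2.11]. Deducing convergence from a drift toward small balls goes back to Dvoretzky [13]. Condition (E) is an analogue of the Kushner–Clark noise condition in stochastic approximation, whose necessity in that setting was studied by Wang et al. [14].

Section 2 collects notation and two elementary lemmas. Section 3 proves the convergence theorems and shows why the corrections are needed. Section 4 returns to (1.1), and Section 5 concludes.

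## 2. Materials and methods

Let $\mathcal H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. We use the following textbook facts [15]:

- Bounded sequences have weakly convergent subsequences.
- The fixed point set $\mathfrak F(T)$ of a nonexpansive mapping $T:\mathcal H\to\mathcal H$ is closed and convex.
- $P_C$ is nonexpansive, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$.
- The function $\operatorname{dist}(\cdot,C)$ is convex and $1$-Lipschitz.

If $\alpha,\beta,\gamma\ge0$ and $\alpha+\beta+\gamma=1$, then
$$\|\alpha x+\beta y+\gamma z\|^2\le\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2-\alpha\beta\|x-y\|^2,\tag{2.1}$$
since the two sides differ by $\alpha\gamma\|x-z\|^2+\beta\gamma\|y-z\|^2$.

**Definition 2.1.** [16] Let $T$ and $T_n$ be nonexpansive with $\emptyset\ne\mathfrak F(T)\subset\bigcap_n\mathfrak F(T_n)$. The family $\{T_n\}$ satisfies *NST-condition (I) with $T$* if $x_n-T_nx_n\to0$ implies $x_n-Tx_n\to0$ for every bounded sequence $\{x_n\}$.

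The first lemma is Browder's demiclosedness principle, with its usual proof.

**Lemma 2.2.** *If $T$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

*Proof.* We have $\|x_n-Tz\|\le\|x_n-Tx_n\|+\|x_n-z\|$, and $\{x_n\}$ is bounded. Hence
$$\|z-Tz\|^2=\lim_{n\to\infty}\big(\|x_n-Tz\|^2-\|x_n-z\|^2\big)\le0.\qquad\square$$

For sequences $\{\eta_n\}\subset[0,\infty)$ and $\{\iota_n\}\subset(0,1)$, we consider the following condition.

**(E)** For every $\varepsilon>0$ there is $N$ such that $\displaystyle\sum_{k=m}^n(\eta_k-\varepsilon\iota_k)\le\varepsilon$ whenever $n\ge m\ge N$.

Condition (E) holds if $\eta_n/\iota_n\to0$ or if $\sum\eta_n<\infty$. It is preserved under finite sums of sequences $\{\eta_n\}$, and it implies $\eta_n\to0$. The second lemma is a variant of the one in [6].

**Lemma 2.3.** *Assume (E) and $\sum\iota_n=\infty$, and let $\kappa\in(0,1]$. If $d_n\ge0$ and $d_{n+1}\le(1-\kappa\iota_n)d_n+2\eta_n$ for all large $n$, then $d_n\to0$.*

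*Proof.* Fix $\varepsilon>0$ and let $R_n=\sup_{j\ge n}\sum_{k=n}^{j-1}(\eta_k-\varepsilon\iota_k)$, where the empty sum is $0$. For large $n$ we have $0\le R_n\le\varepsilon$ and $R_{n+1}+\eta_n\le R_n+\varepsilon\iota_n$. So $y_n=d_n+2R_n-4\varepsilon/\kappa$ satisfies
$$y_{n+1}\le(1-\kappa\iota_n)y_n+2\iota_n(\kappa R_n-\varepsilon)\le(1-\kappa\iota_n)y_n.$$
Since $\sum\iota_n=\infty$, we get $\limsup y_n\le0$, and so $\limsup d_n\le4\varepsilon/\kappa$. $\square$

In the usual case $\eta_n/\iota_n\to0$, the terms $R_n$ vanish for large $n$.

## 3. Results

Throughout this section, $T,T_n:\mathcal H\to\mathcal H$ are nonexpansive, $\emptyset\ne\mathfrak F(T)\subset\bigcap_n\mathfrak F(T_n)$, and $\{T_n\}$ satisfies NST-condition (I) with $T$. The mapping $f:\mathcal H\to\mathcal H$ is a $\tau$-contraction with $\tau\in(0,1)$, and $u$ is the unique fixed point of the contraction $P_{\mathfrak F(T)}f$. The parameters satisfy $\eta_n>0$ and $\lambda_n,\delta_n,\iota_n\in(0,1)$.

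---

**Algorithm 1** (two-step inertial viscosity algorithm [5])

**Initialize:** Choose $u_{-1},u_0,u_1\in\mathcal H$, $\{\mu_n\}\subset(0,\infty)$ and $\{\rho_n\}\subset(-\infty,0)$.

**For** $n\ge1$: With the convention $\eta_n\lambda_n/0=\infty$, set
$$\theta_n=\min\Big\{\mu_n,\frac{\eta_n\lambda_n}{\|u_n-u_{n-1}\|}\Big\}.$$
Define $\zeta_n$ by the *amended rule* (A) or the *printed rule* (P):
$$\text{(A)}\ \ \zeta_n=\max\Big\{\rho_n,-\frac{\eta_n\lambda_n}{\|u_{n-1}-u_{n-2}\|}\Big\},\qquad \text{(P)}\ \ \zeta_n=\max\Big\{\rho_n,-\frac{\eta_n\lambda_n}{\|u_n-u_{n-1}\|}\Big\}.$$

**Compute** $v_n$, $w_n$ and $u_{n+1}$ by (1.2).

---

The control conditions of [5] are as follows, where $a,b,c$ are constants:

1. $\eta_n\to0$;
2. $\iota_n\to0$ and $\sum\iota_n=\infty$;
3. $0<a<\lambda_n$;
4. $0<b<\delta_n<\lambda_n+\delta_n<c<1$.

Theorem 3.1 of [5] claims that $u_n\to u$ under rule (P) and conditions (1)–(4).

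We write $u_{n+1}=S_nv_n$, where
$$W_n=\iota_nf+(1-\iota_n)T_n,\qquad S_n=(1-\lambda_n-\delta_n)I+\delta_nT_n+\lambda_nT_nW_n.$$
The mapping $W_n$ has Lipschitz constant $1-(1-\tau)\iota_n$. Under (3) and (4), $S_n$ therefore has Lipschitz constant $1-\kappa\iota_n$, where $\kappa=(1-\tau)a\in(0,1)$.

**Lemma 3.1.** *Assume (2)–(4), and let $B$ be the closed ball with center $u$ and radius $r>0$. For all large $n$, we have $S_n(B)\subset B$ and*
$$\operatorname{dist}(S_nx,B)\le(1-\kappa\iota_n)\operatorname{dist}(x,B)\quad\text{for all }x\in\mathcal H.\tag{3.1}$$

*Proof.* The inclusion implies (3.1), because it gives $\operatorname{dist}(S_nx,B)\le\|S_nx-S_nP_Bx\|$. To prove the inclusion, move the origin to $u$. Then $T_n0=0$, and $\langle f(0),z\rangle\le0$ for all $z\in\mathfrak F(T)$.

Suppose that for each $n$ in an infinite set $J$ there is $x_n\in B$ with $\|S_nx_n\|>r$. Put $y_n=W_nx_n$, and take limits along $J$. Since $\|T_nx_n\|\le r$ and $\|T_ny_n\|\le\|y_n\|$, inequality (2.1) and condition (4) give
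$$r^2<(1-\lambda_n)r^2+\lambda_n\|y_n\|^2-b(1-c)\|x_n-T_nx_n\|^2.\tag{3.2}$$
Since $\iota_n\to0$, we have $y_n-T_nx_n\to0$, and so $\limsup\|y_n\|\le r$. Thus (3.2) yields
$$\|y_n\|>r\qquad\text{and}\qquad x_n-T_nx_n\to0.$$
The NST-condition, applied with $x_n=0$ for $n\notin J$, gives $x_n-Tx_n\to0$. By Lemma 2.2, along a subsequence of $J$ the points $x_n$, and hence also $y_n$, converge weakly to some $z\in\mathfrak F(T)$.

On the other hand, $W_n0=\iota_nf(0)$, so $\|y_n-\iota_nf(0)\|\le r-(1-\tau)\iota_nr$. By the Cauchy–Schwarz inequality and $\|y_n\|>r$,
$$\iota_n\langle f(0),y_n\rangle\ge\|y_n\|\big(\|y_n\|-\|y_n-\iota_nf(0)\|\big)\ge(1-\tau)\iota_nr^2.$$
Dividing by $\iota_n$ and passing to the limit gives $\langle f(0),z\rangle\ge(1-\tau)r^2>0$, a contradiction. $\square$

We can now prove the corrected main theorem.

**Theorem 3.2.** *Let $\{u_n\}$ be generated by Algorithm 1 with rule (A). If (E) and (2)–(4) hold, then $u_n\to u=P_{\mathfrak F(T)}f(u)$.*

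*Proof.* Let $B$ be as in Lemma 3.1, and put $d_n=\operatorname{dist}(u_n,B)$. The choice of $\theta_n$ and $\zeta_n$ gives $\|v_n-u_n\|\le2\eta_n$. By (3.1), for large $n$,
$$d_{n+1}\le(1-\kappa\iota_n)\operatorname{dist}(v_n,B)\le(1-\kappa\iota_n)d_n+2\eta_n.$$
Lemma 2.3 gives $d_n\to0$, so $\limsup\|u_n-u\|\le r$. Since $r>0$ is arbitrary, $u_n\to u$. $\square$

The proof of the main theorem is now complete. The rest of this section concerns the printed rule and the need for the corrections.

**Theorem 3.3.** *Let $\{u_n\}$ be generated by Algorithm 1 with rule (P). If (E) and (2)–(4) hold and $\inf_n\rho_n>-1$, then $u_n\to u$.*

*Proof.* Put $q=\sup_n|\rho_n|\in(0,1)$ and $t_n=-\zeta_n\in(0,q]$. Then
$$v_n=(1-t_n)u_n+t_nu_{n-2}+(\theta_n+t_n)(u_n-u_{n-1}),$$
and under rule (P) the last term has norm at most $2\eta_n$. With $B$ and $d_n$ as before, let
$$m_n=\max\{d_n,d_{n-1}\},\qquad M_n=\max\{d_n,d_{n-1},d_{n-2}\},\qquad s_n=(1-q)d_n+qM_n.$$
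By convexity, $\operatorname{dist}(v_n,B)\le s_n+2\eta_n$. For large $n$, (3.1) gives the first inequality below, and the other two follow from it because $d_n\le m_n\le M_n$:
$$\begin{aligned}d_{n+1}&\le(1-\kappa\iota_n)s_n+2\eta_n,\\ m_{n+1}&\le s_n+2\eta_n,\\ M_{n+1}&\le(1-q)m_n+qM_n+2\eta_n.\end{aligned}$$
Add them with the weights $(1-q)^2$, $q(1-q)$ and $q$, whose sum is $1$. For $V_n=(1-q)^2d_n+q(1-q)m_n+qM_n$, we obtain
$$V_{n+1}\le V_n-(1-q)^2\kappa\iota_ns_n+2\eta_n\le\big(1-q(1-q)^2\kappa\iota_n\big)V_n+2\eta_n,$$
where we used $s_n\ge qM_n\ge qV_n$. By Lemma 2.3, $d_n\le V_n\to0$, and we conclude as before. $\square$

In the next three statements, $\mathcal H=\mathbb R$ and $T_n=T$, so the NST-condition is automatic.

**Example 3.4.** *Conditions (1)–(4) do not suffice under either rule.* Let $T=I$ and $f(x)=x/2$, so that $u=0$. Take
$$\lambda_n=\frac12,\quad\delta_n=\frac14,\quad\iota_n=\frac4{n+4},\quad\eta_n=\frac2{n+2},\quad\rho_n=-\frac12,\quad\mu_n=n+2+\frac{n+3}{2(n+1)}.$$
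Then (1)–(4) hold, $\eta_n\le\iota_n$, and $S_nx=\frac{n+3}{n+4}x$.

Start with $u_k=\frac{k+2}{k+3}$ for $k=-1,0,1$, and suppose that this formula holds up to $k=n$. Then
$$u_n-u_{n-1}=\frac1{(n+2)(n+3)},\qquad u_{n-1}-u_{n-2}=\frac1{(n+1)(n+2)}.$$
Since $\eta_n\lambda_n=1/(n+2)$ and $\mu_n\le n+3$, both rules give $\theta_n=\mu_n$ and $\zeta_n=-1/2$. Hence $v_n=1$ and $u_{n+1}=\frac{n+3}{n+4}$. By induction, $u_n\to1\ne u$.

**Example 3.5.** *Under rule (P), convergence can fail for any constant $\rho_n=\rho<-1$, whatever $\{\eta_n\}$ and $\{\mu_n\}$ are.* Let $T=-I$ and $f=0$. Put $\sigma_n=1/|\rho|$ if $n\equiv1\pmod3$, and $\sigma_n=0$ otherwise. Take
$$\lambda_n=\frac14,\qquad\iota_n=\frac{1-1/|\rho|}{n+1},\qquad\delta_n=\frac12\Big(1-\sigma_n-\frac{\iota_n}4\Big).$$
Then (2)–(4) hold, and $S_n=(1-2\delta_n-\lambda_n\iota_n)I=\sigma_nI$.

If $n\equiv1\pmod3$ and $(u_{n-2},u_{n-1},u_n)=(1,0,0)$, then $\zeta_n=\rho$ and $v_n=|\rho|$. Hence $(u_{n+1},u_{n+2},u_{n+3})=(1,0,0)$. The sequence starting from $(1,0,0)$ is therefore periodic and does not converge.

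Finally, we show that (E) is exactly the condition that Theorem 3.2 requires.

**Proposition 3.6.** *Fix $\{\eta_n\}$, and fix $\{\iota_n\},\{\lambda_n\},\{\delta_n\}$ satisfying (2)–(4). Let $T=I$ and $f=0$. If Algorithm 1 with rule (A) converges to $u=0$ for all starting points and all $\{\mu_n\}$ and $\{\rho_n\}$, then (E) holds.*

*Proof.* Here $u_{n+1}=(1-\beta_n)v_n$, where $\beta_n=\lambda_n\iota_n<\min\{\iota_n,c\}$. Fix a residue class $J$ modulo $3$, and start from $(u_{-1},u_0,u_1)=(3,2,1)$. We choose $\mu_n$ and $\rho_n$ recursively, keeping $u_n>0$.

If $n\notin J$, take $\mu_n$ and $|\rho_n|$ so small that $|v_n-u_n|\le\beta_nu_n$. Then
$$(1-\beta_n)^2u_n\le u_{n+1}<u_n.$$

If $n\in J$, then $u_{n-1}<u_{n-2}$, either by the choice of starting points or because $n-2\notin J$. Take $|\rho_n|$ so large that $\zeta_n(u_{n-1}-u_{n-2})=\eta_n\lambda_n$, and $\mu_n$ so small that $v_n\ge u_n+\eta_n\lambda_n/2$. With $K=a(1-c)/2$, this gives
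$$u_{n+1}\ge(1-\beta_n)u_n+K\eta_n.$$

In both cases, $K\eta_n\mathbf 1_J(n)\le u_{n+1}-u_n+2\iota_nu_n$. Summing, we obtain
$$K\sum_{k=m}^n\eta_k\mathbf 1_J(k)\le2\Big(\sup_{k\ge m}u_k\Big)\Big(1+\sum_{k=m}^n\iota_k\Big).$$
Since $u_k\to0$, the sequence $\{\eta_k\mathbf 1_J(k)\}$ satisfies (E). Adding over the three residue classes proves the claim. $\square$

## 4. Application in convex bilevel optimization

We now apply the results to (1.1) under the assumptions of [5].

**Assumption 4.1.** The function $\phi:\mathbb R^m\to\mathbb R$ is $\sigma$-strongly convex with $L_\phi$-Lipschitz gradient. The function $\varphi:\mathbb R^m\to\mathbb R$ is convex with $L_\varphi$-Lipschitz gradient. The function $\psi$ is proper, lower semicontinuous and convex, and $\Lambda\ne\emptyset$.

Let $0<s<2/(L_\phi+\sigma)$, and let $\gamma_n,\gamma\in(0,2/L_\varphi)$ with $\gamma_n\to\gamma$. Put
$$f=I-s\nabla\phi,\qquad T_n=\operatorname{prox}_{\gamma_n\psi}(I-\gamma_n\nabla\varphi),\qquad T=\operatorname{prox}_{\gamma\psi}(I-\gamma\nabla\varphi).$$
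It is known that $f$ is a contraction [3], and that $T_n$ and $T$ are nonexpansive with fixed point set $\Lambda$ [15].

**Theorem 4.2.** *Let Assumption 4.1, condition (E) and conditions (2)–(4) hold. Apply Algorithm 1 to these mappings, either with rule (A), or with rule (P) and $\inf_n\rho_n>-1$. Then $\{u_n\}$ converges to the solution of (1.1).*

*Proof.* For $p=T_nx$, we have $(x-p)/\gamma_n-\nabla\varphi(x)\in\partial\psi(p)$. Equivalently,
$$p=\operatorname{prox}_{\gamma\psi}\Big(p+\frac\gamma{\gamma_n}(x-p)-\gamma\nabla\varphi(x)\Big).$$
Since $\operatorname{prox}_{\gamma\psi}$ is nonexpansive, $\|Tx-T_nx\|\le|1-\gamma/\gamma_n|\,\|x-T_nx\|$. This gives NST-condition (I).

By Theorem 3.2 or Theorem 3.3, $u_n\to u=P_\Lambda(u-s\nabla\phi(u))$. Hence $\langle\nabla\phi(u),z-u\rangle\ge0$ for all $z\in\Lambda$, so $u$ minimizes $\phi$ over $\Lambda$. $\square$

Example 3.4 is the case $\varphi=\psi=0$, $\phi(x)=x^2/2$ and $s=1/2$. Thus the bilevel result [5, Theorem 3.4] also needs correction. In the experiments of [5], the ratio $\eta_n/\iota_n$ is a positive constant, so (E) fails. We make no claim about convergence for that particular choice of parameters.

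## 5. Conclusions

The main theorem of [5] is false as printed. With rule (A) in place of (P), and (E) in place of (1), it follows from the eventual invariance of balls about the solution and one linear recursion. For rule (A) and conditions (2)–(4), condition (E) is also necessary if convergence to the solution is required for all admissible data.

For the printed rule, (E) and (2)–(4) suffice when $\inf_n\rho_n>-1$, and the number $-1$ cannot be lowered. We have not treated the borderline case $\inf_n\rho_n=-1$, and we do not claim that (E) is necessary for that rule.
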